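# Minimal Cluster Cuts for Bayesian Network Structure Learning: Linear Time and Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solvers for Bayesian network structure learning obtain lower bounds from cluster cuts. The solver ELSA builds its bound greedily and shrinks each cluster to an inclusion-minimal one before using it. This step dominates the complexity of finding a cut, and the case for it is empirical. In this work, we ask what minimality costs and what it buys. We show that a minimal cluster can be found in linear time, the same as for checking acyclicity. The whole bound then takes quadratic time. Under the strong exponential time hypothesis, no valid bound that is at least as strong can be computed in truly subquadratic time. For likelihood scores with unrestricted parent sets, we show that four conditions are equivalent: all greedy runs give the same dual solution, all runs are exact, the linear program with all cluster cuts is exact, and the information diagram of the data has no negative atom.

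## 1 Introduction

Score-based Bayesian Network Structure Learning (BNSL) asks for one parent set per random variable, such that the resulting graph is acyclic and its total score is minimum. Several exact methods relax acyclicity to the *cluster inequalities* of Jaakkola et al. [2010]. These state that every set of variables has a member with no parent in the set.

GOBNILP [Bartlett and Cussens, 2017] searches for the cluster inequalities violated by a fractional solution, which is an NP-hard problem [Cussens et al., 2017b].

ELSA [Trösser et al., 2021] works in the dual instead. It runs an acyclicity checker on the parent sets of zero reduced cost. A failure yields a cluster whose dual variable can be raised. The cluster is first made minimal by a deletion algorithm, which calls the checker once per variable and takes $O(n^3d)$ time for $n$ variables with domains of size $d$. Trösser et al. report that the bound is ineffective without this step. They also show that the procedure is not confluent: its result can depend on which minimal clusters are chosen.

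In this work, we determine the cost of minimisation and describe a setting in which its benefit can be characterised. In Section 3, we find a minimal cluster in linear time. For parent sets of bounded size this is $O(nd)$. It improves on the bound above by a factor of $n^2$, and on deletion with a linear-time checker by a factor of $n$. In Section 4, we show that the resulting quadratic time for the whole bound is conditionally optimal. In Section 5, we show that on likelihood scores the greedy algorithm attempts a Möbius inversion of the entropy, and that it reaches the optimum whenever the full linear program does.

## 2 Preliminaries

#### Structure Learning

An instance has a set $V$ of $n$ variables. Each $v\in V$ has a domain $D(v)$ of candidate parent sets $S\subseteq V\setminus\{v\}$, with scores $\sigma^v(S)$. We call the pair $(v,S)$ a *value*. The least total score of an acyclic choice of one value per variable is $OPT$.

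We write $m$ for the number of values and measure the size of an instance by
$$L=n+\sum_{v\in V}\sum_{S\in D(v)}(|S|+1).$$
Running times are for a word RAM with unit-cost arithmetic on scores.

#### Violated Sets and Closed Sets

A nonempty set $C\subseteq V$ is *violated* for $D$ if every parent set of every variable of $C$ meets $C$. A set $F$ is *closed* if $S\in D(v)$ and $S\subseteq F$ imply $v\in F$. Thus a nonempty set is violated exactly when its complement is closed.

We write $cl(X)$ for the smallest closed superset of $X$. Reading each value as a Horn clause $S\to v$, it can be computed in $O(L)$ time [Dowling and Gallier, 1984]. The domains admit an acyclic choice if and only if no set is violated. Otherwise, $V\setminus cl(\emptyset)$ is the largest violated set, and this is the set that the checker returns.

#### The Greedy Bound

Let $varsof(C)$ be the set of values $(v,S)$ with $v\in C$ and $S\cap C=\emptyset$. The *cluster LP* minimises $\sum\sigma^v(S)x_{v,S}$ over $x\ge0$, subject to
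$$\sum_{S\in D(v)}x_{v,S}=1\quad(v\in V),\qquad \sum_{(v,S)\in varsof(C)}x_{v,S}\ge1\quad(|C|\ge2).$$
Its dual maximises $\sum_v z_v+\sum_C y_C$ over real $z$ and $y\ge0$, subject to the nonnegativity of all *reduced costs*
$$rc(v,S)=\sigma^v(S)-z_v-\sum_{C:\,(v,S)\in varsof(C)}y_C .$$

Let $minrc(C)$ be the least reduced cost in $varsof(C)$. When discussing bounds we assume $\emptyset\in D(v)$ for all $v$, so this is finite. A nonempty set $C$ is an *RC-cluster* if $minrc(C)>0$. Equivalently, $C$ is violated for the domains restricted to values of zero reduced cost.

A *run* is an execution of the algorithm of Trösser et al. from an empty cluster pool. It starts with $z_v=\min_S\sigma^v(S)$ and $y=0$. While an RC-cluster exists, it picks an inclusion-minimal one, $C$, and sets $y_C=minrc(C)$. Its *bound* is the final dual objective. A singleton is never an RC-cluster. Reduced costs never increase, so no cluster is picked twice. We call a run, or the cluster LP, *exact* if its value is $OPT$.

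| Variable | Parent set of score 0 | Score of $\emptyset$ |
|---|---|---|
| 1 | $\{2,3\}$ | 3 |
| 2 | $\{1\}$ | 2 |
| 3 | $\{1,2\}$ | 2 |
| 4 | $\{3\}$ | 1 |

*Table 1: An instance with two values per variable.*

**Example 1 (Running example).** In Table 1, the minimal RC-clusters are initially $\{1,2\}$ and $\{1,3\}$. One run sets $y_{\{1,3\}}=2$ and then $y_{\{1,2\}}=1$, reaching $OPT=3$. Using largest clusters instead gives $y_V=y_{\{1,2,3\}}=1$ and a bound of 2.

## 3 Cluster Minimisation in Linear Time

Scores play no role in this section. We look for a minimal violated set of arbitrary domains $D$, which in the application contain the values of zero reduced cost. We first compute $cl(\emptyset)$ and stop if it equals $V$. Otherwise we delete its variables from $V$ and from all parent sets. This preserves the violated sets and leaves no empty parent set.

The deletion algorithm is slow because of failed tests. It adds a variable to a closed set, propagates, finds that the closure is $V$, and undoes the work. We avoid undoing anything by growing a closed set $F$ in steps so small that no closed set is skipped. The last step, which reaches $V$, then adds a minimal violated set.

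To find these steps, Algorithm 1 keeps a stack of disjoint *blocks* of variables. Together with $F$, any one variable of a block implies its own block and all blocks above it. Hence, once all variables of a parent set $S\in D(v)$ have been visited, $v$ is implied by the *lowest* block that meets $S$. We record $v$ in a list attached to that block. From then on, the value behaves like a single arc in a depth-first search.

**Algorithm 1: Minimal violated set in linear time**

```
MinimalCluster(V, D)
  F ← ∅;  stack ← empty
  count(v,S) ← |S| for every value (v,S)
  while F ≠ V do
    if the stack is empty then
      Visit(any unvisited variable)
    else if the list of the top block is empty then
      last ← pop the top block
      F ← F ∪ last
    else
      remove an entry v from the list of the top block
      if v is unvisited then Visit(v)
      else if v ∉ F then
        merge the block of v with all blocks above it,
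        concatenating their lists
  return last

Visit(u)
  push the block {u}, with an empty list
  foreach value (v,S) with u ∈ S do
    count(v,S) ← count(v,S) − 1
    if count(v,S) = 0 then
      append v to the list of the lowest block that meets S
```

At all times, a variable is unvisited, in one block, or in $F$.

**Example 2.** Consider the values of score 0 in Table 1. Visiting 1 puts 2 in the list of $\{1\}$. Visiting 2 completes the value $(3,\{1,2\})$, so 3 goes to the list of the lower block $\{1\}$. The block $\{2\}$ has an empty list and moves to $F$. Visiting 3 then puts 4 and 1 in the list of $\{3\}$. Variable 4 is visited and moves to $F$. The entry 1 merges the two remaining blocks, and the algorithm returns $\{1,3\}$.

**Theorem 1.** *The successive values of $F$ in Algorithm 1 are closed, and no closed set lies strictly between two consecutive ones. In particular, the returned set is an inclusion-minimal violated set.*

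*Proof.* Let $K_1,\dots,K_p$ be the blocks from bottom to top, and let $U_i=F\cup K_i\cup\dots\cup K_p$. We show that the following hold between iterations of the main loop.

1. $F$ is closed.
2. If $u\in K_i$, then $U_i\subseteq cl(F\cup\{u\})$.
3. If $u\in K_i$ and $v$ is in the list of $K_i$, then $v\in cl(F\cup\{u\})$.
4. Let $(v,S)$ be a value such that all of $S$ is visited and $S\not\subseteq F$. If $K_i$ is the lowest block meeting $S$, then $v$ is in the list of $K_i$ or in $U_i$.

They hold initially because no parent set is empty. There are four kinds of iteration.

*Visiting a variable $v$.* If the stack was empty, (2) is immediate. Otherwise $v$ came from the list of $K_p$. For any $u$ on the stack, $cl(F\cup\{u\})$ contains $K_p$ by (2), and hence contains $v$ by (3). So (2) still holds after the push. Any value that relied on the removed entry for (4) now has its variable in the top block.

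Now let $(w,S)$ be a value completed by this visit. It contains $v$ in its parent set, so there is a lowest block $K_i$ meeting $S$, and $S\subseteq U_i$. By (2), $w\in cl(F\cup\{u\})$ for all $u\in K_i$. Appending $w$ to the list of $K_i$ therefore preserves (3) and establishes (4) for this value.

*Discarding an entry $v\in F$.* Since $v$ belongs to every $U_i$, all invariants are preserved.

*Merging on an entry $v\in K_j$.* Let $u\in K_j\cup\dots\cup K_p$. As above, $cl(F\cup\{u\})$ contains $v$, so it contains $U_j$ by (2). All merged variables therefore have the same closure together with $F$, which gives (2) and (3). Invariant (4) is preserved because the lists are concatenated, the set $U_i$ relevant to a value can only grow, and $v$ lies in the merged block.

*Popping $K_p$.* Let $(v,S)$ be a value with $S\subseteq F\cup K_p$. If $S\subseteq F$, then $v\in F$ by (1). Otherwise $K_p$ is the lowest block meeting $S$. Its list is empty, so $v\in F\cup K_p$ by (4). Hence $F\cup K_p$ is closed. Invariants (2)–(4) persist, because $F$ grows, the sets $U_i$ with $i<p$ are unchanged, and each value still covered by (4) keeps its lowest block.

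At a pop, (2) shows that a closed set containing $F$ and one variable of $K_p$ contains all of $K_p$. So no closed set lies strictly between $F$ and $F\cup K_p$. At the last pop, $F$ is therefore a maximal closed proper subset of $V$, and its complement is a minimal violated set. ∎

**Theorem 2.** *Algorithm 1 can be implemented in $O(L)$ time.*

*Proof.* Each variable is visited once, and each value contributes one list entry. Every iteration visits a variable, pops a block or removes an entry, so there are at most $2n+m$ iterations. With a list of the occurrences of each variable, the counter updates take $O(L)$ time.

Variables in lower blocks were visited earlier. The lowest block meeting $S$ is thus the block of the earliest visited variable of $S\setminus F$, and we scan $S$ once to find this variable. A merge is a sequence of unions of the two top blocks. There are at most $n-1$ such unions in total, and each concatenates two linked lists in constant time.

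It remains to find the block of a variable $O(n+m)$ times. We use the incremental tree set union structure of Gabow and Tarjan [1985]. It maintains a rooted tree that grows by adding leaves, each initially in a set of its own. It supports finds, and unions of the set of a node with the set of its parent. Any online sequence of $t$ operations takes $O(t)$ time.

When we push $\{u\}$, we make $u$ a child of the earliest visited variable of the block below it, or of a dummy root if there is none. Every union of the two top blocks then has the permitted form. ∎

A simpler implementation stores a block label for each variable and relabels the smaller block at each union. It takes $O(L+n\log n)$ time, which is already linear when $L\ge n\log n$.

**Corollary 1.** *An inclusion-maximal model of a satisfiable Horn formula can be found in linear time.*

*Proof.* Drop tautologies, use a new variable $r$ as the head of every negative clause, and add $r\to v$ for every other variable $v$. The closed sets other than the whole set are exactly the models of the formula. The complement of a minimal violated set is a maximal one. ∎

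**Related Work.** For singleton parent sets, Algorithm 1 is the path-based algorithm for strongly connected components [Gabow, 2000]. Allamigeon [2014] computes the terminal components of a directed hypergraph in almost linear time by merging vertices, which suffices to *test* whether a violated set is minimal. In logic programming, Gebser et al. [2011] characterise elementary sets by repeated contraction of components, and Angiulli et al. [2014] extract one in polynomial time by repeatedly discarding a component. Algorithm 1 also contracts and discards. Attaching a value to its lowest block lets it do both in one pass, since the value never has to be reconsidered when other parents move to $F$. The best earlier bound we know for *finding* a minimal violated set is $O(nL)$, by deletion.

## 4 Complexity of the Greedy Bound

Each iteration of a run brings a new value to zero reduced cost, so there are at most $m$ iterations. By Theorem 2, each takes $O(L)$ time, including the computation of $minrc(C)$ and the update of reduced costs. A run therefore takes $O(mL)=O(L^2)$ time.

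One might hope to share work between iterations. Indeed, with at most one parent per variable, even $OPT$ can be computed in $O(L\log n)$ time [Tarjan, 1977]. We show that with two parents this is unlikely, even if the greedy algorithm is replaced by an entirely different one.

The *orthogonal vectors* problem gives subsets $a_1,\dots,a_s$ and $b_1,\dots,b_s$ of $\{1,\dots,\delta\}$ and asks whether some $a_i$ and $b_\ell$ are disjoint. Under the strong exponential time hypothesis (SETH), it has no $O(s^{2-\varepsilon}\delta^{O(1)})$ algorithm for any $\varepsilon>0$ [Williams, 2005].

**Theorem 3.** *Assume SETH and let $\varepsilon>0$. No $O(L^{2-\varepsilon})$ algorithm always outputs a number between the smallest bound of a run and $OPT$. This holds even if all parent sets have size at most 2.*

*Proof.* Take an instance of orthogonal vectors. We delete the elements that lie in no $a_i$. We may then assume that no $b_\ell$ is empty, since otherwise the answer is immediate.

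We use the following gadget. Given variables $c$ and $c'$, possibly equal, create a variable $t$ with the value $\{c,c'\}$, and add the value $\{t\}$ to $D(c)$ and $D(c')$. All these values have score 0. The conditions they impose on a violated set $C$ say exactly that $t\in C$ if and only if $c\in C$ or $c'\in C$. By chaining gadgets we obtain, for any nonempty set $X$ of variables, a new variable $or(X)$ that is in $C$ if and only if $X$ meets $C$. This has size $O(|X|)$.

Start with variables $q_1,\dots,q_s$ and create
$$u_j=or\{q_i: j\in a_i\},\qquad w_\ell=or\{u_j: j\in b_\ell\},\qquad r=or\{q_1,\dots,q_s\}.$$
Add each singleton $\{w_\ell\}$ to $D(r)$ with score 0. Finally, give the empty parent set score 1 for each $q_i$ and score $s+1$ for all other variables. Then $L=O(s\delta)$, and every variable has a value of score 0.

For $T\subseteq\{1,\dots,s\}$, let $C(T)$ be the unique set that respects the gadgets and contains exactly the $q_i$ with $i\in T$. It increases with $T$, and $C(\emptyset)=\emptyset$. The sets violated for the values of score 0 are the sets $C(T)$ such that $T\ne\emptyset$ and $\bigcup_{i\in T}a_i$ meets every $b_\ell$.

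Suppose that there is no disjoint pair. We claim that a run picks each $C(\{i\})$ once, with dual value 1. Assume that it has done so for the indices in $I$. The only new values of zero reduced cost are $(q_i,\emptyset)$ for $i\in I$, because a score of $s+1$ cannot have been exhausted. So the RC-clusters are the sets $C(T)$ with $T$ nonempty and disjoint from $I$. The minimal ones have $|T|=1$ and $minrc=1$. This proves the claim, and every run has bound $s$.

Suppose instead that $a_i\cap b_\ell=\emptyset$. Restrict the domains to the values of score 0 and the values $(q_j,\emptyset)$ with $j\ne i$. The only set that could be violated is $C(\{i\})$, and it is not. So these domains admit an acyclic choice, and $OPT\le s-1$.

A number between the smallest bound and $OPT$ distinguishes the two cases. ∎

Algorithm 1 does not let the user specify which minimal cluster is returned. The deletion algorithm, like other methods for preferred explanations [Junker, 2004], does. It scans the variables in a given order and discards a variable whenever the current set contains a violated set that avoids it. Giving up this control is necessary.

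**Theorem 4.** *Assume SETH and let $\varepsilon>0$. The set returned by the deletion algorithm for a given order cannot be computed in $O(L^{2-\varepsilon})$ time.*

*Proof.* Given an instance of orthogonal vectors, take variables $q_i$, $u_j$, $w_\ell$ and $r$, with the following values:

- $\{q_i\}\in D(u_j)$ for $j\in a_i$;
- $\{u_j\}\in D(w_\ell)$ for $j\in b_\ell$;
- $\{w_1,\dots,w_s\}\in D(r)$;
- $\{r\}\in D(v)$ for all $v\ne r$.

Then $L=O(s\delta)$ and $V$ is violated. Moreover, $cl(\{q_i\})=V$ if and only if $a_i$ meets every $b_\ell$. Place the $q_i$ first in the order. If there is no disjoint pair, every violated set contains all of them. Otherwise the first $q_i$ whose closure is not $V$ is discarded. ∎

## 5 Confluence and Exactness for Likelihood Scores

We now turn to what minimisation buys. Without it, the algorithm uses the largest RC-cluster at each step, so its clusters are nested. If $v$ lies in the last one, then $(v,\emptyset)$ belongs to $varsof(C)$ for all of them. The total gain over the initial bound is then at most $\sigma^v(\emptyset)-\min_S\sigma^v(S)$, the score range of a single variable.

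In this section all parent sets are allowed, and the scores have the form
$$\sigma^v(S)=h(S\cup\{v\})-h(S),$$
where $h$ is submodular and $h(\emptyset)=0$. We call these *likelihood scores*. When $h$ is the empirical entropy, they are the negative log-likelihoods per sample. Submodularity says that $\sigma^v(S)$ does not increase as $S$ grows. Every acyclic graph thus costs at least as much as a complete acyclic graph containing it, and $OPT=h(V)$. The optimum is easy to compute here. The question is whether the bounds reach it, and this determines their leading term for BIC scores (Section 5.1).

Define the *atoms* $\mu(C)$, for nonempty $C\subseteq V$, by Möbius inversion of
$$h(V)-h(V\setminus A)=\sum_{\emptyset\ne C\subseteq A}\mu(C)\qquad(A\subseteq V).$$
For an entropy, these are the cells of the information diagram, also called the I-measure [Yeung, 1991]. Subtracting two such equations gives
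$$\sigma^v(S)=\sum_{C\ni v,\ C\cap S=\emptyset}\mu(C).\tag{1}$$
In particular, $\min_S\sigma^v(S)=\sigma^v(V\setminus\{v\})=\mu(\{v\})$. Let $\nu(C)=\mu(C)-y_C$ for $|C|\ge2$, and let $\nu=0$ on singletons. During a run,
$$rc(v,S)=\sum_{B\ni v,\ B\cap S=\emptyset}\nu(B).\tag{2}$$

**Lemma 1.** *Let $A\subseteq V$ be such that $\mu(C)\ge0$ for all $C\subseteq A$ with $|C|\ge2$. A run that picks clusters inside $A$ for as long as any exist ends with $y_C=\mu(C)$ for all these $C$.*

*Proof.* We show that $y_C\in\{0,\mu(C)\}$ for all these $C$ while the run stays inside $A$. Assume that this holds so far, so that $\nu\ge0$ on subsets of $A$.

Let $v\in C\subseteq A$ and $S\cap C=\emptyset$. Adding $V\setminus A$ to $S$ does not increase the score. It does not change the sum of dual variables subtracted from the score, because $y$ is supported on subsets of $A$. By (2),
$$rc(v,S)\ \ge\sum_{v\in B\subseteq A\setminus S}\nu(B)\ \ge\sum_{v\in B\subseteq C}\nu(B)\ =\ rc(v,V\setminus C).$$
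Hence
$$minrc(C)=\min_{v\in C}\sum_{v\in B\subseteq C}\nu(B).$$
A nonempty subset of $A$ is therefore an RC-cluster exactly when it is a union of sets with $\nu>0$. The minimal RC-clusters in $A$ are the minimal sets $C$ with $\nu(C)>0$. For such a set, $minrc(C)=\nu(C)=\mu(C)$, so the invariant is preserved.

When no RC-cluster remains in $A$, we have $\nu=0$ on all its subsets, and none of them is picked later. ∎

We call the algorithm *confluent* on an instance if all runs end with the same dual solution.

**Theorem 5.** *For likelihood scores, the following are equivalent.*

- *(a) $\mu(C)\ge0$ for all $C$ with $|C|\ge2$.*
- *(b) The greedy algorithm is confluent.*
- *(c) Every run is exact.*
- *(d) The cluster LP is exact.*

*When they hold, every run ends with $y_C=\mu(C)$ for all $|C|\ge2$.*

*Proof.* (a) ⇒ (b), (c). Apply Lemma 1 with $A=V$. Every run ends with $y_C=\mu(C)$, and its bound is the sum of all atoms, which is $h(V)$.

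(c) ⇒ (d). The value of the LP lies between the bound of any run and $OPT$.

(d) ⇒ (a). Let $(z,y)$ be a dual feasible solution of value $h(V)$. Fix an order of $V$, and let $S_v$ be the set of predecessors of $v$. For each cluster $C$, the value $(v,S_v)$ is in $varsof(C)$ exactly when $v$ is the first variable of $C$. Therefore
$$\sum_v rc(v,S_v)=h(V)-\sum_vz_v-\sum_Cy_C=0.$$
Every value occurs in some order, so all reduced costs are 0. Compare the equations $rc(v,V\setminus C)=0$, for $v\in C$, with (1). Induction on $|C|$ gives $z_v=\mu(\{v\})$ and $\mu(C)=y_C\ge0$ for $|C|\ge2$.

(b) ⇒ (a). Suppose that (a) fails, and let $C$ be a minimal set with $|C|\ge2$ and $\mu(C)<0$. For each proper subset $A$ of $C$ with $|A|\ge2$, Lemma 1 gives a run that ends with $y_A=\mu(A)$. By confluence, the common final solution satisfies all these equations at once. For $v\in C$, equation (2) then gives $rc(v,V\setminus C)=\mu(C)-y_C<0$, which contradicts dual feasibility. ∎

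**Example 3.** Take $n/2$ independent pairs of equal fair bits. Each pair has an atom of one bit and all other atoms are 0. Every run reaches $OPT=n/2$ bits, whereas the bound without minimisation is one bit.

Now take two independent fair bits and their parity. The three pairs have atom 1, and $\mu(V)=-1$. Each run picks one pair and stops with bound 1, the LP has value $3/2$, and $OPT=2$. So in (b) we must compare dual solutions, not only their objective values.

### 5.1 Large Samples

BIC scores differ from likelihood scores by a penalty, and the empirical distribution differs from the true one. An arbitrarily small perturbation can change which clusters are minimal, so we need to check that the outcome of a run is stable.

**Lemma 2.** *Let $\sigma$ be likelihood scores satisfying (a), and let $\tilde\sigma$ differ from $\sigma$ by at most $\eta$ on every value. The bound of every run on $\tilde\sigma$ is within $c_n\eta$ of $h(V)$, where $c_n$ depends only on $n$.*

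*Proof.* Let $M=2^n$. Define $\nu$ from the atoms of $\sigma$ and the dual variables of the run on $\tilde\sigma$. Equation (2) now holds with an error of at most $2\eta$.

Suppose that $\nu\ge-\theta$ everywhere, with $\theta\ge\eta$. Initially we may take $\theta=\eta$. If $A$ is not an RC-cluster, some value in $varsof(A)$ has reduced cost 0, and so
$$\nu(A)\le(M-1)\theta+2\eta\le2M\theta.\tag{3}$$
When the run picks $C$, minimality means that (3) applies to every nonempty proper subset of $C$. For $v\in C$, the increase of $y_C$ is thus at most
$$rc(v,V\setminus C)\le\nu(C)+(M-1)\,2M\theta+2\eta\le\nu(C)+2M^2\theta.$$
After the step we may replace $\theta$ by $2M^2\theta$.

There are fewer than $M$ steps, and at the end (3) applies to every nonempty set. Hence $|\nu|\le2M(2M^2)^M\eta$ everywhere. Since also $|z_v-\mu(\{v\})|\le\eta$, summing over all atoms proves the lemma. ∎

**Theorem 6.** *Fix a distribution $P$ on $n$ variables with finitely many states, and compute the BIC scores of all parent sets from $N$ independent samples. Almost surely, as $N\to\infty$:*

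- *if $P$ has no negative atom, the bound of every run is within $o(N)$ of $OPT$;*
- *otherwise, even the cluster LP is below $OPT$ by $\Theta(N)$.*

*Proof.* The BIC score of $(v,S)$ is $N$ times the empirical conditional entropy plus $O(\log N)$. Divided by $N$, the scores converge almost surely to the likelihood scores of $P$. Changing every score by at most $\eta$ changes $OPT$ and the LP value by at most $n\eta$. The first claim now follows from Lemma 2.

Singleton atoms are conditional entropies and are nonnegative. A negative atom therefore violates (a), and the second claim follows from Theorem 5. ∎

The usual pruning of a parent set $S$ that has a subset $S'$ of no larger score does not affect these statements. We always have $rc(v,S')\le rc(v,S)$, and $(v,S')$ belongs to $varsof(C)$ whenever $(v,S)$ does.

### 5.2 Which Distributions Qualify

**Markov chains.** The atoms of a finite Markov chain are nonnegative, and they vanish on sets that are not intervals [Kawabata and Yeung, 1992]. On its likelihood scores, every run is exact and uses at most $\binom n2$ clusters.

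**Attractive Gaussian models.** Let $h$ be the differential entropy of a nondegenerate Gaussian whose precision matrix has no positive entry off the diagonal. Rescaling the variables changes only singleton atoms, so we may write this matrix as $I-R$, with $R\ge0$ entrywise and zero on the diagonal. Positive definiteness and the Perron–Frobenius theorem show that $R$ has spectral radius less than 1. With $R_A$ the principal submatrix on $A$,
$$h(V)-h(V\setminus A)-\tfrac{|A|}{2}\ln(2\pi e)=-\tfrac12\ln\det(I-R_A)=\sum_{\ell\ge2}\frac{\operatorname{tr}R_A^{\ell}}{2\ell}.$$
The right side is a sum of nonnegative weights of closed walks in $A$. For $|C|\ge2$, $\mu(C)$ is thus the total weight of the closed walks that visit exactly $C$. Condition (a) holds and every run is exact. Negating variables preserves entropy, so this covers all Gaussian tree models.

**Networks with a v-structure.** By (1), the conditional mutual information of $u$ and $v$ is
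$$I(u;v\mid S)=\sigma^v(S)-\sigma^v(S\cup\{u\})=\sum_{C\ni u,v,\ C\cap S=\emptyset}\mu(C).$$
Under (a), it cannot increase as $S$ grows. Suppose that $P$ is faithful to a graph containing $u\to w\leftarrow v$ with $u$ and $v$ nonadjacent. Some $S$ d-separates $u$ from $v$, while $V\setminus\{u,v\}$ does not. So (a) fails. A single v-structure makes the greedy algorithm non-confluent on likelihood scores and, by Theorem 6, leaves a gap linear in the sample size that no set of cluster cuts can close.

**Related Work.** Cussens et al. [2017a] relate the faces of the BNSL polytope that contain all complete acyclic graphs to supermodular functions. Our proof that (d) implies (a) uses the same tightness of cluster inequalities on complete graphs. Functions with nonnegative atoms also appear in the study of approximate implication [Kenig and Suciu, 2020]. The expansion in walks is a standard tool for Gaussian models; see Malioutov et al. [2006]. We are not aware of an earlier link between atoms and the greedy bound or its confluence.

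## 6 Conclusion

We have shown that a minimal cluster is asymptotically no more expensive to find than an arbitrary one, and that quadratic time for the whole greedy bound is essentially optimal under SETH. On likelihood scores with no negative atom, minimality makes each iteration recover one atom of the information diagram. The greedy algorithm then reaches the optimum, and on all other likelihood scores the full cluster LP fails to do so.

These results are theoretical. Algorithm 1 may choose different minimal clusters from the deletion algorithm, so its effect on the search tree of a solver remains to be measured. The characterisation in Section 5 assumes unrestricted parent sets, and we leave its counterpart for bounded in-degree open.
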